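# Equivalence Queries, DNF Formulas, and Networks with One Hidden Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin's lower bound for learning DNF formulas from equivalence queries requires the hypotheses to be DNF formulas. We consider two larger hypothesis classes, for which polynomially many queries suffice. One consists of threshold networks with one hidden layer and polynomially bounded integer output weights. The other consists of votes of terms with unrestricted weights, and includes ensembles of decision trees. With these hypotheses, DNF formulas can be identified in randomized polynomial time if and only if NP = RP. If 3SAT has no randomized algorithm of time $2^{k^{o(1)}}$, identification takes time $2^{n^{1/(\log\log n)^{O(1)}}}$.

Assuming NP ≠ RP, we also show that no polynomial time learner from random examples finds a vote that beats chance by a constant. Nor does it find a one-hidden-layer network of polynomial amplitude whose hinge, logistic or square loss is noticeably below that of the constant zero. These lower bounds hold for read-once monotone targets.

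## 1 The Idea

Angluin's adversary [2] succeeds because a small DNF formula cannot take a majority vote among the remaining candidates. Once the learner may replace the top OR by a threshold, that obstacle disappears, and polynomially many queries are enough. We show that computing the queries is then NP-hard.

Start with a small DNF formula $F(z)$ and a distribution under which $F$ is uncorrelated with every polynomial of low degree. We use a probabilistically checkable proof system for a 3CNF formula $\varphi$ to encode $z$ as a long random string $x$. Each 0 of $z$ leaves a faint mark at a random constraint of the proof system. Heavy noise is added to all variables that mention certain randomly chosen answers.

A correct proof gives just one answer at each position. A term built from it can therefore watch every constraint and still usually escape the noise, so a DNF formula recovers $F(z)$. If $\varphi$ is unsatisfiable, a term that watches more than a tiny fraction of the constraints must mention many conflicting answers, and the noise destroys it. A term that watches only a tiny fraction sees few marks, and acts like a polynomial of low degree in $z$. The same alternative holds for the Fourier components of a halfspace. Hence no single hidden unit is correlated with the label.

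## 2 Definitions

### 2.1 Hypotheses

Inputs are strings $x\in\{0,1\}^n$. A *term* is a conjunction of literals, and a *DNF formula* is a disjunction of terms. The formula is *read-once monotone* if it has no negations and no repeated variable. A *halfspace* is the indicator of an inequality $w\cdot x\ge\theta$ with arbitrary real coefficients.

Our hypotheses have the form
$$a_1H_1(x)+\cdots+a_RH_R(x)\ \ge\ a_0 .$$

- In a *network*, the $H_j$ are halfspaces and the $a_j$ are integers. Its *size* is $\sum_{j=0}^R|a_j|$.
- In a *vote*, the $H_j$ are terms and the $a_j$ are arbitrary real numbers. Its *size* is $R$.

Networks can simulate a hidden layer of rectified linear units when all weights are polynomially bounded integers. Votes include polynomial threshold functions, decision lists of terms, and thresholded sums of decision trees with real leaves.

We also consider real-valued outputs. Fix a monotone function $g$ that can be evaluated efficiently, such as the sigmoid or $\max(0,t)$. A *real network* is a function $h(x)=a_0+\sum_j a_j\,g(w_j\cdot x+b_j)$ with real coefficients. Its *amplitude* is $|a_0|+\sum_j|a_j|\max_x|g(w_j\cdot x+b_j)|$.

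### 2.2 Learning algorithms

The learner is told $n$ and a bound $s$ on the number of terms of the target. An *equivalence query* proposes a hypothesis. The answer is either *yes* or an arbitrary input on which the hypothesis and the target differ. A randomized algorithm *identifies* a class in time $t$ if, for every target and every choice of counterexamples, it receives *yes* within $t$ steps with probability at least $2/3$.

Algorithms write coefficients as rational numbers. The size of a hypothesis counts toward the running time, so the output weights of a network are in effect written in unary.

A learner *from random examples* receives independent labeled examples from an arbitrary unknown distribution, and must succeed with probability at least $2/3$. A label $y$ is $+1$ for true and $-1$ for false. The hinge, logistic and square losses of $h$ are the expectations of $\max(0,1-yh)$, $\ln(1+e^{-yh})$ and $(1-yh)^2$.

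### 2.3 Proof systems

Let $\varphi$ be a 3CNF formula of length $k$. By padding, we assume throughout that $k$ is sufficiently large. A *proof system for $\varphi$ with error $\sigma$* is a list of $N$ constraints, each reading at most $q$ positions of a string over an alphabet $\Sigma$. If $\varphi$ is satisfiable, some string satisfies all the constraints. Otherwise no string satisfies more than a fraction $\sigma$ of them.

We use two published constructions. Both run in polynomial time and have $N,|\Sigma|\le k^{O(1)}$.

**(P1)** (Dinur, Fischer, Kindler, Raz and Safra [10].) For each $\beta\in(0,1)$, error $2^{-(\log k)^{1-\beta}}$ is achievable with $q$ a constant.

**(P2)** (Dinur, Harsha and Kindler [11].) For some constants $c_1>0$ and $c_2\ge1$, error $k^{-c_1}$ is achievable with $q=\lceil(\log\log k)^{c_2}\rceil$.

Logarithms are to base 2. We also use the standard fact that NP ⊆ BPP implies NP = RP.

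## 3 The Main Results

**Theorem 1** *DNF formulas can be identified in randomized polynomial time, using equivalence queries that are networks or votes, if and only if* NP = RP. *The lower bound holds even for read-once monotone targets.*

**Theorem 2** *There is a constant $c$ with the following property. Unless 3SAT has a randomized algorithm of time $2^{k^{o(1)}}$, read-once monotone DNF formulas cannot be identified in time $2^{n^{1/(\log\log n)^c}}$ using equivalence queries that are networks or votes.*

**Theorem 3** *Let $\varepsilon>0$ be constant. Unless* NP = RP, *no polynomial time learner from random examples finds a vote with error at most $1/2-\varepsilon$ for every read-once monotone DNF target.*

The next theorem gives the reduction for individual hidden units. It makes no complexity assumption.

**Theorem 4** *Fix $\beta\in(0,1)$, and write $\Delta=2^{(\log n)^{1-\beta}}$. From $\varphi$ one can construct in polynomial time samplers for two distributions on pairs $(x,y)\in\{0,1\}^n\times\{-1,1\}$, with $n\ge k$, such that the following hold.*

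1. *If $\varphi$ is satisfiable, a read-once monotone DNF formula has error at most $2^{-\Delta}$ on the first distribution, and a single term has error at most $1/\Delta$ on the second.*
2. *If $\varphi$ is unsatisfiable, then under either distribution, $|\mathbf E[y\,G(x)]|\le2^{-\Delta}$ for every $[-1,1]$-valued function $G$ of at most $\Delta$ halfspaces.*

Samplers may draw uniformly from any finite range. This can be simulated by coin tosses with negligible error.

**Corollary 5** *Unless* NP = RP, *no polynomial time learner from random examples does either of the following, for any fixed polynomial $p$.*

1. *For every read-once monotone DNF target, find a real network of amplitude at most $p(n)$ whose hinge, logistic or square loss is at least $1/p(n)$ below that of the constant $0$.*
2. *Whenever some term has error at most $1/\Delta$, find a halfspace with error at most $1/2-1/p(n)$.*

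## 4 The Proof

Sections 4.1–4.3 describe and analyze an encoding of arbitrary strings $z$. Section 4.4 chooses distributions for $z$, and the remaining sections assemble the reductions.

### 4.1 How to encode a string

Fix a proof system for $\varphi$ and positive integers $L,m,r,S$ such that
$$L\ge4,\qquad q,m,r,S\le L,\qquad \sigma\le L^{-14q}. \tag{1}$$
We encode strings $z\in\{0,1\}^S$, whose coordinates are called *slots*. The slots are partitioned into *blocks*, and $F(z)$ is true if and only if some block consists entirely of 1's.

A *view* is a constraint together with a satisfying assignment to the positions it reads. It *mentions* the pair $(i,a)$ if it assigns the symbol $a$ to position $i$. Let $w_i$ be $1/q$ times the fraction of constraints that read position $i$. Then $\sum_iw_i\le1$.

Put $D=L^{12}|\Sigma|^{2q}$. There is a variable $e=(\rho,\ell,j,v)$ for each *copy* $\rho\le r$, slot $\ell\le S$, *column* $j\le D$ and view $v$. We add variables that always equal 1 until the total number is
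$$n=kL^{14}N|\Sigma|^{3q}.$$

The encoding uses the following independent random choices, denoted together by $\omega$.

1. In each copy, each pair $(i,a)$ is *struck* with probability $w_i/L$. A view is *erased* in that copy if it mentions a struck pair.
2. For each variable $e=(\rho,\ell,j,v)$, the bit $\xi_e$ is uniformly random if $v$ is erased in copy $\rho$, and is 1 otherwise.
3. Each slot $\ell$ chooses a uniform column $j_\ell$ and a uniform constraint $u_\ell$. Its *mark* $M_\ell$ is the set of variables $(\rho,\ell,j_\ell,v)$, where $\rho$ is any copy and $v$ is any view of $u_\ell$.

The encoding $x=X_\omega(z)$ is given by
$$x_e=\begin{cases}0&\text{if } e\in M_\ell \text{ for some } \ell \text{ with } z_\ell=0,\\ \xi_e&\text{otherwise.}\end{cases}$$
It can be sampled in time polynomial in $n$, without knowing whether $\varphi$ is satisfiable.

**Lemma 6** *If $\varphi$ is satisfiable, there is a read-once monotone DNF formula $f$, with $r$ terms for each block, such that for every $z$,*
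$$\Pr_\omega[f(X_\omega(z))\ne F(z)]\le L^{-r}.$$

*Proof.* Fix a string satisfying all constraints, and call a view *honest* if it agrees with that string. For each copy $\rho$ and block, form the conjunction of all variables $(\rho,\ell,j,v)$ with $\ell$ in the block and $v$ honest. These terms have disjoint variables. Let $f$ be their disjunction.

If $z_\ell=0$, the honest view of $u_\ell$ contributes a 0 to every term of the block containing $\ell$. Thus $f$ is false whenever $F$ is.

If some block consists of 1's, its term is true in any copy where no honest view is erased. The honest views mention at most one pair at each position. So one of them is erased in a given copy with probability at most $\sum_iw_i/L\le1/L$. The copies are struck independently. Q.E.D.

### 4.2 A key fact

A *product function* has the form $\Phi(x)=\prod_e\phi_e(x_e)$, where each $\phi_e$ maps $\{0,1\}$ to complex numbers of modulus at most 1. Every term is a product function.

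**Lemma 7** *Suppose $\varphi$ is unsatisfiable.*

1. *For every product function $\Phi$ there is a complex polynomial $P$ of degree less than $m$ such that $|\mathbf E_\omega\Phi(X_\omega(z))-P(z)|\le2L^{-m}$ for all $z$.*
2. *For every term $\tau$, with probability at least $1-2L^{-m}$ over $\omega$, the function $z\mapsto\tau(X_\omega(z))$ depends on fewer than $m$ slots.*

We derive this from a statement about sets of views. Say that a set $T$ of views *watches* a constraint if it contains a view of that constraint.

**Lemma 8** *Suppose $\varphi$ is unsatisfiable and $T$ watches more than a fraction $L^{-4}$ of the constraints. Then in any given copy, some view in $T$ is erased with probability at least $1-e^{-L^2}$.*

*Proof.* Let $\Lambda_i$ be the set of symbols $a$ such that some view in $T$ mentions $(i,a)$. Put $\kappa=\sum_iw_i|\Lambda_i|$. The probability that no view in $T$ is erased is
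$$\prod_i(1-w_i/L)^{|\Lambda_i|}\le e^{-\kappa/L},$$
so it suffices to prove $\kappa\ge L^3$.

Suppose $\kappa<L^3$, and call $i$ *crowded* if $|\Lambda_i|>L^9$. The crowded positions have total weight less than $L^{-6}$. They are therefore read by at most a fraction $qL^{-6}\le L^{-5}$ of the constraints.

Form a random string by choosing position $i$ uniformly from $\Lambda_i$, or arbitrarily if $\Lambda_i$ is empty. A watched constraint that reads no crowded position is satisfied with probability at least $L^{-9q}$. Such constraints therefore form a fraction at most $\sigma L^{9q}\le L^{-5}$.

In total $T$ watches at most a fraction $2L^{-5}\le L^{-4}$, a contradiction. Q.E.D.

*Proof of Lemma 7.* Given $\Phi$, put $\delta_e=|\phi_e(1)-\phi_e(0)|\le2$. For a noncontradictory term, $\delta_e$ is 1 on its variables and 0 elsewhere; contradictory terms need no proof. Let $T_\rho$ be the set of views $v$ with
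$$\sum_{\ell,j}\delta_{(\rho,\ell,j,v)}^2\ \ge\ L^4 .$$
We use $e^{-L^2}\le L^{-m}$, which follows from (1).

**Case 1:** some $T_\rho$ watches more than a fraction $L^{-4}$ of the constraints.

By Lemma 8, except with probability $e^{-L^2}$, some $v\in T_\rho$ is erased in copy $\rho$. Condition on strikes for which this happens, and on the marks. The coordinates of $x$ are now independent. Those of the form $(\rho,\ell,j,v)$ with $j\ne j_\ell$ are uniform bits that do not depend on $z$. The sum of $\delta_e^2$ over these coordinates is at least $L^4-4S\ge8L^2$.

By the parallelogram law,
$$\left|\frac{\phi_e(0)+\phi_e(1)}2\right|\le\sqrt{1-\delta_e^2/4}\le e^{-\delta_e^2/8}.$$
So the conditional expectation of $\Phi$ has modulus at most $e^{-L^2}$. Part 1 follows with $P=0$.

A term has at least $8L^2$ literals on these uniform bits. Except with probability $2^{-8L^2}$, one of them is false, and then the term is false for every $z$. Part 2 follows.

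**Case 2:** every $T_\rho$ watches at most a fraction $L^{-4}$ of the constraints.

We claim that for each slot $\ell$,
$$\mathbf E\,\min\Big(2,\sum_{e\in M_\ell}\delta_e\Big)\le3L^{-3}. \tag{2}$$
The constraint $u_\ell$ is watched by some $T_\rho$ with probability at most $rL^{-4}$. This event contributes at most $2rL^{-4}$. Now fix any other value of $u_\ell$. For each of its views $v$ and each copy $\rho$, the Cauchy–Schwarz inequality gives
$$\mathbf E_j\,\delta_{(\rho,\ell,j,v)}\le\sqrt{L^4/D}=L^{-4}|\Sigma|^{-q}.$$
There are at most $r|\Sigma|^q$ such pairs $(\rho,v)$. This proves (2), since $r\le L$.

For a term, (2) says that $M_\ell$ contains one of its variables with probability at most $3L^{-3}$. The marks are independent, so this happens for $m$ or more slots with probability at most $(3SL^{-3})^m\le L^{-m}$. The other slots do not affect the term. This proves part 2.

For part 1, condition on the strikes. The variables of different slots are then independent. Apart from a constant factor of modulus at most 1 from the padding variables, the expectation of $\Phi$ is $\prod_\ell g_\ell(z_\ell)$, where $|g_\ell|\le1$.

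Given $M_\ell$, changing $z_\ell$ from 1 to 0 replaces $\mathbf E\phi_e(\xi_e)$ by $\phi_e(0)$ for each $e\in M_\ell$. These two numbers differ by at most $\delta_e$, and all factors have modulus at most 1. Thus (2) gives $|g_\ell(0)-g_\ell(1)|\le3L^{-3}$. Expand
$$\prod_\ell\Big(g_\ell(1)+(1-z_\ell)\big(g_\ell(0)-g_\ell(1)\big)\Big).$$
The summands containing exactly $d$ factors $(1-z_\ell)$ have total modulus at most $(3SL^{-3})^d\le L^{-d}$. Dropping those with $d\ge m$ changes the value by at most $2L^{-m}$. Averaging what remains over the strikes gives $P$. Q.E.D.

### 4.3 How well can a hypothesis predict?

Call a distribution on labeled strings $(z,y)$ *$m$-blind* if $\mathbf E[y\,P(z)]=0$ for every polynomial $P$ of degree less than $m$. Its *encoding* is the distribution of $(X_\omega(z),y)$, with $\omega$ independent of $(z,y)$.

**Lemma 9** *There is an absolute constant $c_0$ such that the following hold with $B=c_0n^2$. Let $\varphi$ be unsatisfiable, and consider the encoding of an $m$-blind distribution.*

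1. *Every $[-1,1]$-valued function $G$ of $d\ge1$ halfspaces has $|\mathbf E[y\,G(x)]|\le2L^{-m}B^d$.*
2. *A network of size $W$ has error at least $1/(4W+4)$, provided $(2W+1)B\le L^m/4$.*
3. *Suppose every hypothesis "$P(z)\ge0$" with $\deg P<m$ has error at least $\eta$ on $(z,y)$. Then a vote of size $R$ has error at least $(1-2RL^{-m})\eta$.*

*Proof.* By Lemma 7, every product function has $|\mathbf E[y\,\Phi(x)]|\le2L^{-m}$.

Every halfspace on the cube can be written with integer coefficients of magnitude $2^{O(n\log n)}$ [23]. So it has the form "$t(x)\ge0$", where $t$ is an integer affine function with $|t(x)|<Q$ and $\ln Q=O(n^2)$.

Expand the indicator of $\{0,\ldots,Q-1\}$ in characters modulo $2Q$. The coefficient at a frequency $0<|\nu|\le Q$ has modulus at most
$$\frac1{2Q\,|\sin(\pi\nu/2Q)|}\le\frac1{2|\nu|}.$$
Each character $\exp(\pi\mathrm i\nu\,t(x)/Q)$ is a product function. Thus a halfspace is a linear combination of product functions whose coefficients have total modulus at most $2+\ln Q\le B/2$.

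The complement of a halfspace on the cube is a halfspace. Hence $G$ is a combination, with coefficients in $[-1,1]$, of $2^d$ products of $d$ halfspaces. Product functions are closed under multiplication, and part 1 follows.

For part 2, let $h=2(\sum_{j\ge1}a_jH_j-a_0)+1$. Its sign is the prediction of the network, and $1\le|h|\le2W+1$. By part 1, $\mathbf E[yh]\le(2W+1)\cdot2L^{-m}B\le1/2$. If the error is $\varepsilon$, then also
$$\mathbf E[yh]\ge(1-\varepsilon)-\varepsilon(2W+1).$$
Hence $\varepsilon\ge1/(4W+4)$.

For part 3, apply Lemma 7 to each of the $R$ terms. For all but a fraction $2RL^{-m}$ of the choices $\omega$, every term becomes a polynomial of degree less than $m$ in $z$. The vote is then a hypothesis "$P(z)\ge0$" with $\deg P<m$, whatever its weights. Q.E.D.

### 4.4 Three blind distributions

These are classical constructions [4, 22, 25]. We include the proofs in order to fix the parameters and to make the sampling explicit.

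**Lemma 10** *For $m\ge2$ there are $m$-blind distributions, samplable in time polynomial in $S$, as follows. Here $\eta$ is as in Lemma 9.*

1. *For any $p\ge m$: $S=p2^{p-1}$, the label is $F(z)$, and $\eta=1/2-m/(2\sqrt p)$.*
2. *$S=4m^3$, the label is $F(z)$, and $\eta=2^{-2m-4m^3}$.*
3. *$S=m^3$, there is only one block, and the label differs from $F(z)$ with probability at most $7/m$.*

*Proof.* In bounding the error of "$P\ge0$", we may add a small positive constant to $P$ and assume that $P$ is never zero on the cube.

(1) Choose $b\in\{0,1\}^p$ uniformly. There is a block of $p$ slots for each $a\in\{0,1\}^p$ of odd parity, and its $i$th slot is 1 if and only if $b_i=a_i$. Then $F(z)$ is the parity of $b$. Each slot is a literal of $b$, and parity is orthogonal to all polynomials of degree less than $p$. So the distribution is $m$-blind.

Suppose "$P\ge0$" errs on fewer than $\sum_{i\le(p-m)/2}\binom pi$ strings $b$. Then some nonzero multilinear polynomial $Q$ of degree at most $(p-m)/2$ vanishes on all these strings. The function $yPQ^2$ is nonnegative and not identically zero. Yet its mean is zero, because $\deg PQ^2<p$. This is a contradiction.

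Each binomial probability $2^{-p}\binom pi$ is at most $1/\sqrt p$, and at most $m$ integers lie at distance less than $m/2$ from $p/2$. By symmetry, the sum above is at least $\eta2^p$.

(2) There are $m$ blocks of $4m^2$ slots. Let $t$ be the number of heads in $2m$ fair tosses. In block $i$, put 0's in a uniformly random set of $(t-2i+1)^2$ slots, independently for each block. Then $F(z)$ is true exactly when $t$ is odd.

The probability that $d$ specified slots all hold 0 is a polynomial in $t$ of degree at most $2d$. Moreover $\sum_t(-1)^t\binom{2m}tQ(t)=0$ whenever $\deg Q<2m$. So the distribution is $m$-blind. In particular, $yP$ cannot be positive on the entire support. Each point of the support has probability at least $2^{-2m-4m^3}$.

(3) Let $A=\{0,1\}\cup\{mj^2:1\le j\le m\}$. For $t\in A$, put
$$\alpha_t=\prod_{t'\in A\setminus\{t\}}(t-t')^{-1}.$$
By Lagrange interpolation, $\sum_t\alpha_tQ(t)=0$ whenever $\deg Q\le m$. Choose $t$ with probability proportional to $|\alpha_t|$, put 0's in a uniformly random set of $t$ slots, and let $y$ be the sign of $\alpha_t\alpha_0$. The probability that $d$ specified slots all hold 0 is a polynomial of degree $d$ in $t$. So this distribution is also $m$-blind.

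Since $\alpha_0$ and $\alpha_1$ have opposite signs, the label agrees with $F$ for $t\in\{0,1\}$. For the other values,
$$\frac{|\alpha_{mj^2}|}{|\alpha_0|}=\frac{2\,(m!)^2}{(mj^2-1)\,(m-j)!\,(m+j)!}\le\frac4{mj^2}.$$
These ratios sum to less than $7/m$. Q.E.D.

### 4.5 How to find counterexamples

**Lemma 11** *Suppose an algorithm identifies read-once monotone DNF formulas over $n$ variables in time $t$. Consider the encoding of a distribution labeled by $F$. Let $\varepsilon\in(0,1)$ satisfy $L^{-r}\le\varepsilon/(1100t^2)$, and suppose that if $\varphi$ is unsatisfiable, every hypothesis of size at most $t$ has error at least $\varepsilon$. Then the satisfiability of $\varphi$ can be decided with bounded error in time polynomial in $n$, $t$ and $1/\varepsilon$.*

*Proof.* Run the algorithm for at most $t$ steps. For each query, draw $\lceil10t/\varepsilon\rceil$ fresh examples. If the hypothesis errs on one of them, return that example as the counterexample. Otherwise stop and accept $\varphi$. Reject if the run ends without acceptance.

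If $\varphi$ is unsatisfiable, we accept with probability at most $te^{-10t}<0.01$.

If $\varphi$ is satisfiable, take $f$ from Lemma 6. At most $11t^2/\varepsilon$ examples are drawn, so with probability at least $0.99$ all of them are labeled according to $f$. In that event every counterexample is legitimate, and a hypothesis equivalent to $f$ causes acceptance. So we accept with probability at least $2/3-0.01$. Q.E.D.

### 4.6 Proofs of Theorems 1 and 3

Use (P1) with $\beta=0.05$, and the first distribution of Lemma 10, with
$$L=\lceil2^{(\log k)^{0.9}}\rceil,\qquad p=\lfloor(\log k)^{0.8}\rfloor,\qquad m=r=\lceil(\log k)^{0.2}\rceil .$$
Condition (1) holds, and $n$ is polynomial in $k$. Also $L^m=L^r\ge2^{(\log k)^{1.1}}$ exceeds every polynomial in $n$, and $m/\sqrt p\to0$.

Suppose $\varphi$ is unsatisfiable. By Lemma 9, every network of polynomial size has error at least an inverse polynomial, and every vote of polynomial size has error at least $1/2-o(1)$. By Lemma 11, a polynomial time identification algorithm would put 3SAT in BPP. This is the lower bound in Theorem 1.

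For Theorem 3, run the supposed learner on the encoded distribution, up to its time bound, and estimate the error of its output on fresh examples. If $\varphi$ is satisfiable, then with probability $1-o(1)$ all the examples are labeled by the formula $f$ of Lemma 6. So with probability at least $2/3-o(1)$ the output has error at most $1/2-\varepsilon+o(1)$. If $\varphi$ is unsatisfiable, its error is at least $1/2-o(1)$. Again 3SAT is in BPP.

It remains to prove the converse in Theorem 1. Let $\mathcal C$ be the set of sequences of $s$ terms whose disjunction agrees with the counterexamples received so far. Initially $|\mathcal C|\le4^{ns}$. If NP = RP, we can sample almost uniformly from $\mathcal C$ in randomized polynomial time [19].

Let $\pi(x)$ be the fraction of $\mathcal C$ that accepts $x$. Draw an even number $R$ of formulas. By Hoeffding's inequality and a union bound, a polynomial $R$ ensures that the sample estimates every $\pi(x)$ within $1/(8s)$, except with exponentially small probability. Propose the hypothesis that at least $R/2$ of the $Rs$ sampled terms are true. This is both a network and a vote of polynomial size.

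The hypothesis accepts $x$ if $\pi(x)\ge3/4$. It rejects $x$ if $\pi(x)\le1/(4s)$, since then at most $3R/8$ of the terms are true. Every counterexample therefore removes at least a fraction $1/(4s)$ of $\mathcal C$. The target is never removed, so $O(ns^2)$ queries suffice. Q.E.D.

### 4.7 Proof of Theorem 2

Use (P2) and the second distribution of Lemma 10, with
$$L=\lfloor k^{c_1/(14q)}\rfloor,\qquad m=\lfloor L^{1/4}\rfloor,\qquad r=m^4 .$$
Condition (1) holds, $k\le n\le k^{O(q)}$, and $m=k^{o(1)}$. Moreover
$$\log m=\Omega(\log k/q)=\Omega(\log n/q^2).$$
Thus $m\ge n^{1/(\log\log n)^c}$ for $c=2c_2+1$.

Suppose identification is possible in time $t=2^m$. If $\varphi$ is unsatisfiable, Lemma 9 shows that every network or vote of size at most $t$ has error at least $\varepsilon=2^{-5m^3}$. Since $r=m^4$, we have $L^{-r}\le\varepsilon/(1100t^2)$. Lemma 11 now decides 3SAT in randomized time $n^{O(1)}2^{O(m^3)}=2^{k^{o(1)}}$. Q.E.D.

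### 4.8 Proofs of Theorem 4 and Corollary 5

Use (P1) with $\beta/4$ in place of $\beta$, and put
$$L=\lceil2^{(\log k)^{1-\beta/2}}\rceil,\qquad m=\lfloor L^{1/4}\rfloor .$$
Encode the second distribution of Lemma 10 with $r=m$, and the third with $r=1$. Condition (1) holds in both cases, and $n$ is polynomial in $k$. Hence $m\ge\Delta^2$ and $B\le2^\Delta$.

If $\varphi$ is satisfiable, Lemma 6 gives errors of at most $L^{-m}\le2^{-\Delta}$ and $7/m+1/L\le1/\Delta$, respectively. In the latter case there is one block and one copy, so $f$ is a single term. If $\varphi$ is unsatisfiable, Lemma 9 bounds the correlation by $2L^{-m}2^{\Delta^2}\le2^{-\Delta}$. This proves Theorem 4.

For part 1 of the corollary, run the learner on the first distribution. Each of the three loss functions is at least its value at 0 minus $C\,yh$, with $C=1$, $1/2$ and $2$, respectively. So if $\varphi$ is satisfiable, a successful output has
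$$\mathbf E[yh]\ge\frac1{2p(n)}-2p(n)2^{-\Delta}.$$

On the finite set of values that it attains, a monotone unit is a constant plus a sum of jumps, and each jump is a multiple of a halfspace. The coefficients have total magnitude at most three times the maximum magnitude of the unit. So if $\varphi$ is unsatisfiable, every real network of amplitude at most $p(n)$ has $\mathbf E[yh]\le3p(n)2^{-\Delta}$.

The amplitude can be computed from the extreme values of the linear forms. Since $2^\Delta$ exceeds every polynomial, sampling distinguishes the two cases. Part 2 follows in the same way from the second distribution. Q.E.D.

## 5 Comments

The closest earlier results under worst-case assumptions restrict either the top gate or the number of hidden units. Alekhnovich, Braverman, Feldman, Klivans and Pitassi [1] show that it is NP-hard to learn DNF formulas by DNF formulas or by unions of halfspaces, so their top gate is an OR. Blum and Rivest [6], Khot and Saket [20], and Ghoshal and Saket [15] treat a constant number of hidden units. The last of these allows any function of constantly many halfspaces. Its targets have only two terms, so it is not subsumed by Theorem 4.

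For data that a single term classifies almost perfectly, Feldman, Guruswami, Raghavendra and Wu [14] show that a constant advantage is NP-hard to obtain with a halfspace. Feldman [13] reaches advantage $2^{-(\log n)^{1-\beta}}$ for hypotheses that are terms, assuming NP has no randomized quasipolynomial time algorithms. Theorem 4 reaches $2^{-2^{(\log n)^{1-\beta}}}$, for distributions given by samplers. Passing below every inverse polynomial is what allows a top gate of any polynomial size.

Under average-case or cryptographic assumptions, DNF formulas are hard to learn with any efficiently computable hypotheses [9, 26]. Applebaum, Barak and Xiao [3] describe obstacles to deriving that from NP-hardness. Theorem 1 restricts the hypotheses, and in return uses an assumption that is also necessary.

Klivans and Servedio [21] learn DNF formulas of polynomial size by votes in time $2^{\tilde O(n^{1/3})}$. Razborov and Sherstov [24] show that this exponent is optimal when the features are fixed in advance. Theorem 2 lets the learner choose its terms from the data, but it falls short of a fixed exponent. Suppose the sliding scale conjecture [5] holds, so that (P2) is true with constant $q$. Then the same proof, with $L$ a small power of $k$, gives time $2^{n^{\Omega(1)}}$ under the randomized exponential time hypothesis.

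Three limitations remain. First, we have not treated networks with unrestricted output weights. Second, for the classification error of networks we obtain only the bound $1/(4W+4)$, so Theorem 3 is proved for votes alone. Third, the learner has no membership queries; with them, monotone targets are easy.

A second hidden layer defeats our distributions. Consider the formula stating that, in some block, every triple of slot, column and constraint has a variable equal to 1. It has depth three and can be written down without solving $\varphi$. If every constraint has a view, it computes $F(z)$ except with probability $NL^{-r}$.

## 6 Acknowledgements

Several tools are borrowed.

- Lemma 8 is the usual random decoding of lists in a proof system, as in [12].
- Combining matched moments with noise appears in [14]. Its effect on product functions is studied by Haramaty, Lee and Viola [18].
- Passing from product functions to halfspaces by Fourier expansion follows Gopalan, Kane and Meka [16].
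- Part 2 of Lemma 9 is the discriminator argument of [17].
- The three parts of Lemma 10 come from Aspnes, Beigel, Furst and Rudich [4], from Minsky and Papert [22], and from Špalek [25] and Bun and Thaler [8], respectively.
- The converse in Theorem 1 adapts the sampling algorithm of [7].
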